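\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exm}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\DB}{\mathrm{DB}}
\newcommand{\slot}{\mathit{slot}}

\title{On the Existence of Universal Languages for\\ Tractable Homomorphism-Closed Ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A member of a family of ontology languages is universal if it expresses everything that any other member expresses. Zhang et al.\ ruled out universal languages for tractable ontology mediated query answering by diagonalizing over infinitely many queries. We fix one atomic query and consider ontologies closed under homomorphisms, as those given by existential rules are. A universal language is then a logic for the homomorphism-closed PTIME queries. For every data schema with a relation of arity at least two, we prove three equivalences. (1)~A nonuniform language for homomorphism-closed P/poly exists iff coNP $\subseteq$ NP/poly, so there is none unless the polynomial hierarchy collapses. The same condition determines whether some family of efficiently computable monotone gates captures the monotone functions in P/poly. (2)~A language with randomized polynomial-time evaluation can express all homomorphism-closed PTIME queries iff some randomized algorithm accepts tautologies as fast, up to a polynomial, as every deterministic one. (3)~If promise-BPP $=$ promise-P, a universal PTIME language exists iff there is a p-optimal propositional proof system. The negative directions of (2) and (3) already hold for queries that are definable in least fixpoint logic and are complements of constraint satisfaction problems.
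\end{abstract}

\section{Introduction}

In ontology mediated query answering (OMQA), a query is evaluated over a database together with a logical theory. For existential rules without constants, the databases that entail a fixed constant-free conjunctive query form a class closed under homomorphisms. Conversely, existential rules define every recursively enumerable class with this closure property \citep{RT15}. Much of the work in the area restricts the rules so that query answering takes polynomial time in the size of the data.

\citet{ZZYFJ20} asked whether one tractable language can be as expressive as all the others. They showed that it cannot, by using the $i$-th query of an infinite sequence to defeat the $i$-th theory of a candidate language. This argument does not apply to a fixed query, and in that setting the answer can change. By the theorem of \citet{Rossman08}, unions of conjunctive queries express every first-order definable class that is closed under homomorphisms. The question that remains is the one for polynomial time: \emph{is there a language for exactly the homomorphism-closed PTIME queries?}

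Earlier work has excluded particular candidates. \citet{DK08} showed that Datalog misses some homomorphism-closed queries of least fixpoint logic (LFP). \citet{RT16} showed that order-invariant Datalog misses some homomorphism-closed PTIME queries. The Boolean version of the question has a similar history: monotone circuits miss monotone functions in PTIME \citep{Razborov85,Tardos88}, and so do the polynomial-time monotone models they simulate \citep{GS92}. For \emph{decidable} homomorphism-closed queries, \citet{BCKRT21} excluded all candidates by diagonalization. No unconditional result of that kind is in reach for PTIME, because a universal language exists if P $=$ NP.

The closest work on the positive side concerns logics for all of PTIME. \citet{CF10} proved that a particular logic from \citet{Gurevich88} captures PTIME with polynomial-time evaluation iff there is a p-optimal propositional proof system; see also \citet{NRV05}. \citet{Sadowski02} related such proof systems to enumerations of the easy sets of tautologies. In both cases a coNP condition is built into the objects being enumerated. An arbitrary ontology language offers no such condition. All we know about its theories is that they define homomorphism-closed classes.

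This paper shows that this closure is enough to certify unsatisfiability. For data schemas with a relation of arity at least two, the results are as follows.
\begin{enumerate}
\item Homomorphism-closed P/poly has a nonuniform language iff coNP $\subseteq$ NP/poly. The monotone functions in P/poly have a complete family of gates under exactly the same condition.
\item A language with randomized polynomial-time evaluation can define all homomorphism-closed PTIME classes iff tautologies have a randomized acceptor that is optimal against deterministic algorithms.
\item If promise-BPP $=$ promise-P, a universal PTIME language exists iff a p-optimal proof system exists.
\end{enumerate}
Thus, under the usual derandomization hypothesis and the conjecture that no proof system is p-optimal \citep{KP89}, the question above has a negative answer. Under the same two assumptions, homomorphism preservation for LFP cannot be restored by any recursively enumerable syntax.

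The main construction turns a formula $\varphi$ into an easily computed Boolean function and two distributions, one on its positive inputs and one on its negative inputs. If $\varphi$ is unsatisfiable, the function is monotone. If $\varphi$ is satisfiable, no monotone function accepts the first distribution more often than the second. So any program that is guaranteed to be monotone and separates the two distributions refutes $\varphi$, and the separation can be checked by sampling.

\section{Preliminaries}

\noindent\textbf{Databases.} A \emph{schema} $\mathscr D$ is a finite set of relation symbols, and a \emph{database} is a finite set of facts over $\mathscr D$. We write $D\to D'$ if some map on constants sends every fact of $D$ to a fact of $D'$. For $n\ge1$, let $[n]=\{1,\dots,n\}$ and let $\DB_n$ be the set of databases whose constants lie in $[n]$. A circuit reads a member of $\DB_n$ as a string with one bit for each possible fact.

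\medskip
\noindent\textbf{Logic and Complexity.} Every LFP sentence can be effectively translated into a polynomial-time algorithm. On ordered structures, LFP defines every PTIME property \citep[see][]{Immerman99}. If coNP $\subseteq$ NP/poly, the polynomial hierarchy collapses to its third level \citep{Yap83}. The hypothesis promise-BPP $=$ promise-P holds if some problem in deterministic time $2^{O(n)}$ requires circuits of size $2^{\Omega(n)}$ at all large input lengths \citep{IW97}.

A \emph{monotone family} is a sequence $(f_m)$ of monotone Boolean functions that have polynomially many inputs and polynomial-size circuits. These circuits may use negation. A monotone family $(g_s)$ is \emph{complete} if every monotone family has polynomial-size circuits built from constants, $\wedge$, $\vee$ and the gates $g_s$. Here a gate $g_s$ contributes at least $s$ to the size.

\medskip
\noindent\textbf{Tautologies.} Let TAUT be the set of propositional tautologies. A \emph{proof system} is a polynomial-time function whose range is TAUT. It is \emph{p-optimal} if the proofs of every other proof system can be translated into it in polynomial time.

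An \emph{acceptor} is a probabilistic algorithm, not required to halt, that accepts each non-tautology with probability at most $1/3$. We call it \emph{optimal} if the following holds for every deterministic algorithm $B$ deciding TAUT: there is a polynomial $p$ such that each tautology $\alpha$ is accepted with probability at least $2/3$ within $p(|\alpha|+\mathrm{time}_B(\alpha))$ steps. \citet{KP89} proved that a \emph{deterministic} optimal acceptor exists iff a p-optimal proof system exists. (A deterministic acceptor can be made to halt on all inputs by running a truth-table test alongside it.)

\begin{lem}\label{lem:derand}
If promise-BPP $=$ promise-P and an optimal acceptor exists, then a deterministic optimal acceptor exists.
\end{lem}

\begin{proof}
Consider the following promise problem. Given $(\alpha,1^s)$, decide whether the acceptor accepts $\alpha$ within $s$ steps with probability at least $2/3$ or with probability at most $1/3$. This problem is in promise-BPP, so it has a deterministic polynomial-time solution. Run that solution for $s=1,2,\dots$ and accept at the first positive answer. For a non-tautology, all these instances are negative. For a tautology, the instance is positive once $s$ reaches the time bound of the original acceptor.
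\end{proof}

\section{Ontologies and Languages for a Fixed Query}

We use the language-independent framework of \citet{ZZYFJ20}, specialized to a single nullary query $\mathit{Goal}$. An ontology can then be identified with the class of databases on which it entails $\mathit{Goal}$. Their framework requires closure under injective homomorphisms. We require closure under all homomorphisms.

\begin{defn}
An \emph{ontology} over $\mathscr D$ is a class $O$ of databases such that $D\in O$ and $D\to D'$ imply $D'\in O$. A \emph{language} is a pair $\mathcal L=(T,M)$, where $T$ is a decidable set of strings, called \emph{theories}, and $M$ maps each theory to an ontology. We say that $\mathcal L$ \emph{defines} the ontologies $M(t)$ for $t\in T$.
\end{defn}

\begin{defn}
A language $(T,M)$ is \emph{PTIME-compilable} if from each $t\in T$ one can compute a machine that decides $M(t)$ in polynomial time. It is \emph{BPP-compilable} if from each $t\in T$ one can compute a probabilistic machine that, on every database, halts within polynomial time with the correct answer with probability at least $2/3$. In both cases the polynomial depends on $t$ and need not be computable from $t$.
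\end{defn}

\begin{defn}
A \emph{universal PTIME language} is a PTIME-compilable language that defines every ontology defined by any PTIME-compilable language over the same schema.
\end{defn}

Each PTIME ontology forms a PTIME-compilable language with one theory. So a PTIME-compilable language is universal iff it defines all PTIME ontologies.

\begin{exm}
Datalog programs form a PTIME-compilable language. So does every recursively enumerable set of LFP sentences that are preserved under homomorphisms between databases: take the positions in the enumeration as theories.
\end{exm}

\begin{exm}
Call an ontology $O$ a \emph{co-CSP} if the databases outside $O$ are closed under disjoint unions. Suppose there are such databases, and let $B$ be the disjoint union of all of them up to isomorphism. Then $D\notin O$ iff $D\to B$, so $O$ is the complement of the constraint satisfaction problem with countable template $B$.
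\end{exm}

In the nonuniform version, the theory may depend on the size of the database.

\begin{defn}
A \emph{circuit language} is a family of circuits $U_{s,n}(t,D)$ of size polynomial in $s+n$, with inputs $t\in\{0,1\}^s$ and $D\in\DB_n$. For each $t$, the set of accepted databases must be closed under homomorphisms within $\DB_n$. The family \emph{captures} an ontology $O$ if there is a polynomial $p$ such that, for every $n$, some $t$ of length at most $p(n)$ makes $U_{|t|,n}(t,\cdot)$ accept exactly $O\cap\DB_n$.
\end{defn}

\begin{rem}
Every language with syntax in NP and polynomial combined complexity gives a circuit language. Let $t$ consist of a theory and a certificate that it is well formed, and let all other strings define the empty ontology.
\end{rem}

If all relations have arity at most one, there are finitely many ontologies, and a universal PTIME language trivially exists. \emph{From now on, $\mathscr D$ contains a relation symbol $R$ of arity at least two.}

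\section{Conditional Nonexistence for a Fixed Query}

The next two theorems give the consequences of having a sufficiently expressive language.

\begin{thm}\label{thm:uniform}
If some BPP-compilable language defines every LFP-definable co-CSP over $\mathscr D$, then TAUT has an optimal acceptor.
\end{thm}

\begin{thm}\label{thm:nonuniform}
If some circuit language captures every P/poly ontology over $\mathscr D$, or if there is a complete monotone family, then coNP $\subseteq$ NP/poly.
\end{thm}

Theorem~\ref{thm:uniform} and Lemma~\ref{lem:derand} yield the following.

\begin{cor}
Suppose that promise-BPP $=$ promise-P and that there is no p-optimal proof system. Then there is no universal PTIME language over $\mathscr D$, and no PTIME-compilable language defines all PTIME co-CSPs. Moreover, no recursively enumerable set of LFP sentences defines exactly the homomorphism-closed LFP-definable classes.
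\end{cor}

The proofs have three steps. We construct a Boolean function that is monotone whenever a given formula is unsatisfiable. We then place a sequence of such functions in one ontology. Finally, we use theories for this ontology as certificates of unsatisfiability.

\subsection{From Formulas to Monotone Functions}

Let $\varphi$ be a 3-CNF over $n\ge1$ variables, with $k\ge1$ clauses. Each clause has three literal positions, and repetitions are allowed. For an assignment $a\in\{0,1\}^n$ and a clause $c$, let $a[c]\in\{0,1\}^3$ list the values of the variables at these positions. Let $f_c$ be the triple that makes all three literals false. Thus $a$ falsifies $c$ iff $a[c]=f_c$.

The function will take a set of \emph{items} as input. There are $4n^2+8k$ items:
\[
(i,b,j,e)\quad\text{for } i,j\in[n],\ b,e\in\{0,1\},
\qquad
(c,\sigma)\quad\text{for } c\in[k],\ \sigma\in\{0,1\}^3.
\]
For $p\in\{0,1\}^n$, put $\slot(i,b,p)=\{(i,b,j,p(j)):j\in[n]\}$, where $p(j)$ is the $j$-th bit of $p$. A set $Z$ \emph{stores $p$ at $(i,b)$} if $\slot(i,b,p)\subseteq Z$.

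The idea is to mask assignments with a key $r\in\{0,1\}^n$. Each masked value of a variable comes with a string. One such string says nothing about $r$, but the two strings of one variable reveal $r$. An input that offers at most one value for each variable contains at most one assignment, which is easy to check. An input that offers two values for some variable reveals a key, and this makes a search for an assignment unnecessary. The device of two shares that reveal a secret is borrowed from electronic cash \citep{CFN88} and from garbled circuits with a global offset \citep{KS08}.

Consider the following conditions on a set $Z$ of items.
\begin{enumerate}
\item[(C1)] $Z$ contains both $(i,b,j,0)$ and $(i,b,j,1)$ for some $i,b,j$.
\item[(C2)] For some $i,p,p',c$, the set $Z$ stores $p$ at $(i,0)$, stores $p'$ at $(i,1)$, and contains the item $(c,\,f_c\oplus(p\oplus p')[c])$.
\item[(C3)] For some $a\in\{0,1\}^n$, the set $Z$ stores a string at $(i,a(i))$ for every $i$ and contains $(c,a[c])$ for every $c$.
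\item[(C4)] There is no $i$ such that $Z$ stores strings at both $(i,0)$ and $(i,1)$.
\end{enumerate}
Define
\[
F_\varphi(Z)=1\quad\text{iff}\quad \text{(C1)}\ \vee\ \text{(C2)}\ \vee\ \bigl(\text{(C3)}\wedge\text{(C4)}\bigr).
\]
A \emph{seed} is a tuple of $n+1$ strings from $\{0,1\}^n$. Each seed determines two sets:
\begin{align*}
X_\varphi(a,u_1,\dots,u_n)&=\bigcup_{i}\slot(i,a(i),u_i)\ \cup\ \{(c,a[c]):c\in[k]\},\\
Y_\varphi(r,p_1,\dots,p_n)&=\bigcup_{i}\bigl(\slot(i,0,p_i)\cup\slot(i,1,p_i\oplus r)\bigr)\ \cup\ \{(c,\sigma):\sigma\ne f_c\oplus r[c]\}.
\end{align*}

\begin{lem}\label{lem:gadget}
The following statements hold.
\begin{enumerate}
\item $F_\varphi(Z)$ is computable from $\varphi$ and $Z$ in polynomial time, and $F_\varphi(\emptyset)=0$.
\item $F_\varphi(X_\varphi(\rho))=1$ and $F_\varphi(Y_\varphi(\rho))=0$ for every seed $\rho$.
\item If $\varphi$ is unsatisfiable, then $F_\varphi$ is monotone.
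\item If $\varphi$ is satisfiable and $V$ is any monotone Boolean function on sets of items, then for independent uniform seeds $\rho,\rho'$,
\[
\Pr\bigl[V(X_\varphi(\rho))=1\text{ and }V(Y_\varphi(\rho'))=0\bigr]\le 1/4 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
1. Conditions (C1) and (C4) can be checked directly. If (C1) fails, at most one string is stored at each $(i,b)$, so (C2) can be checked as well. If (C4) holds, there is at most one candidate for $a$ in (C3). The empty set satisfies none of (C1)--(C3).

\smallskip
2. The set $X_\varphi(a,u_1,\dots,u_n)$ satisfies (C4), and it satisfies (C3) with witness $a$. The set $Y_\varphi(r,p_1,\dots,p_n)$ violates (C1) and (C4). It also violates (C2): the two strings of each variable differ by $r$, and every item $(c,f_c\oplus r[c])$ is absent.

\smallskip
3. Each of (C1), (C2) and (C3) is preserved when items are added. It therefore suffices to show that $F_\varphi$ equals their disjunction. Suppose that (C3) holds with witness $a$ and that (C4) fails. Then $Z$ stores some $p$ at $(i,0)$ and some $p'$ at $(i,1)$. Put $r=p\oplus p'$. Since $\varphi$ is unsatisfiable, the assignment $a\oplus r$ falsifies some clause $c$, which means that $a[c]=f_c\oplus r[c]$. By (C3), the item $(c,a[c])$ belongs to $Z$. Hence (C2) holds.

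\smallskip
4. Let $w$ satisfy $\varphi$. Define a map $\pi$ on seeds by $\pi(r,p_1,\dots,p_n)=(a,u_1,\dots,u_n)$, where
\[
a=w\oplus r,\qquad
u_i=\begin{cases}p_i&\text{if }a(i)=0,\\ p_i\oplus r&\text{if }a(i)=1.\end{cases}
\]
This is a bijection, since $a$ determines $r$ and then $u_i$ determines $p_i$. We have $X_\varphi(\pi(\rho))\subseteq Y_\varphi(\rho)$ for every $\rho$. For the slots, this follows from the choice of the $u_i$. For the clause items, it follows from $a[c]=w[c]\oplus r[c]\ne f_c\oplus r[c]$.

Let $\xi=\Pr[V(X_\varphi(\rho))=1]$ and $\eta=\Pr[V(Y_\varphi(\rho))=1]$. Monotonicity of $V$ gives $\xi\le\eta$. The probability in the statement is $\xi(1-\eta)\le\eta(1-\eta)\le1/4$.
\end{proof}

\subsection{From Monotone Functions to Ontologies}

Let $\vec\varphi=(\varphi_1,\varphi_2,\dots)$ be a sequence of 3-CNFs such that $\varphi_m$ has size polynomial in $m$. List the items of $\varphi_1$ in a fixed order, then those of $\varphi_2$, and so on. Assign the $h$-th prime to the $h$-th entry of this list, and write $\ell(m,\iota)$ for the prime of item $\iota$ of $\varphi_m$. Then $\ell(m,\iota)>m$, and $\ell(m,\iota)$ is polynomially bounded in $m$.

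We view a database as a digraph, with an edge from $x$ to $y$ when it contains $R(x,y,\dots,y)$. For a set $Z$ of items of $\varphi_m$, the database $D_m(Z)$ has one directed cycle of length $\ell(m,\iota)$ for each $\iota\in Z$. The cycles are disjoint, and a further vertex has an edge to one vertex of each cycle. We name the vertices so that $Z\subseteq Z'$ implies $D_m(Z)\subseteq D_m(Z')$, and so that all the $D_m(Z)$ lie in $\DB_{n_m}$ for some $n_m$ polynomial in $m$. The map $D_m$ depends only on the numbers of variables and clauses of $\varphi_1,\dots,\varphi_m$.

The \emph{period} of a strongly connected component with at least one edge is the greatest common divisor of the lengths of its closed walks. For a weakly connected component $K$, put
\[
Z_m(K)=\{\iota: K\text{ has a closed walk of length }\ell(m,\iota)\}.
\]
Let $O_{\vec\varphi}$ consist of the databases in which some strong component has period $1$, or in which $F_{\varphi_m}(Z_m(K))=1$ for some $m$ and some weak component $K$.

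\begin{lem}\label{lem:ontology}
Suppose that every $\varphi_m$ is unsatisfiable. Then:
\begin{enumerate}
\item $O_{\vec\varphi}$ is an ontology and a co-CSP.
\item $D_m(Z)\in O_{\vec\varphi}$ iff $F_{\varphi_m}(Z)=1$.
\item $O_{\vec\varphi}$ is in P/poly.
\item If $\varphi_m$ is computable in time polynomial in $m$, then $O_{\vec\varphi}$ is LFP-definable.
\end{enumerate}
\end{lem}

\begin{proof}
1. A homomorphism maps closed walks to closed walks of the same length, strong components into strong components, and weak components into weak components. So it preserves the existence of a component of period $1$. If it maps $K$ into $K'$, then $Z_m(K)\subseteq Z_m(K')$. Closure under homomorphisms now follows from Lemma~\ref{lem:gadget}(3). Membership is always witnessed inside one weak component, so $O_{\vec\varphi}$ is a co-CSP.

\smallskip
2. The case $Z=\emptyset$ is immediate. Otherwise $D_m(Z)$ is a single weak component $K$, and its strong components with edges are the cycles of prime length. No period is $1$. We have $Z_m(K)=Z$, and $Z_{m'}(K)=\emptyset$ for $m'\ne m$. The statement follows because $F_{\varphi_{m'}}(\emptyset)=0$.

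\smallskip
3. Let the database have $n$ constants. The periods are determined by the closed walks of length at most $n$, which can be found by matrix powering. Accept if some period is $1$. Otherwise, a closed walk of prime length $\ell$ lies in a component whose period divides $\ell$, and hence equals $\ell$. So only primes up to the largest period matter, and that period is at most $n$. In particular, only $m\le n$ matters. The relevant sets $Z_m(K)$ and values of $F_{\varphi_m}$ are computable in polynomial time, given $\varphi_1,\dots,\varphi_n$ as advice.

\smallskip
4. Write $u\sim v$ if $u$ and $v$ lie in one strong component and are the ends of two equally long walks from a common vertex of that component. This relation is LFP-definable by reachability on pairs. On a component of period $d$, it is an equivalence with $d$ classes, and the edges lead from each class to the next in a cyclic order. Choosing a vertex as a parameter therefore defines a linear order on these classes. Two periods can be compared by advancing through both orders simultaneously.

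An LFP sentence can thus accept if some period is $1$, reject if there is no closed walk, and otherwise choose a parameter in a component of the largest period $d$. Identify the classes of that component with $1,\dots,d$. For $j\le d$, the relation ``there is a walk of length $j$ from $x$ to $y$'' is definable by induction on $j$. So, for each weak component $K$, the set
\[
\{j\le d: K\text{ has a closed walk of length }j\}
\]
is definable over this order. By the argument for Statement~3, whether $F_{\varphi_m}(Z_m(K))=1$ for some $m$ can be decided from this set in time polynomial in $d$. This condition is LFP-definable on the ordered quotient, and hence on the database.
\end{proof}

\subsection{Theories as Certificates}

We can now prove the two theorems. Neither proof needs to check that a theory defines $O_{\vec\varphi}$. Lemma~\ref{lem:gadget}(4) applies to every theory, whichever ontology it defines.

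\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $(T,M)$ be the given language. For a deterministic machine $B$ and $m\ge1$, the Cook--Levin construction gives a 3-CNF $\varphi^B_m$ that is satisfiable iff $B$ accepts, within $m$ steps, some non-tautology of length at most $m$. For fixed $B$, this formula is computable in time polynomial in $m$. Let $D^B_m$ be the encoding associated with the sequence $(\varphi^B_m)_m$.

Fix an effective enumeration $(B_j,t_j)_{j\ge1}$ of all pairs of a deterministic machine and a theory. On input $\alpha$, \emph{process $j$} works as follows, where $B=B_j$ and $h=j+2$.
\begin{enumerate}
\item Simulate $B$ on $\alpha$. Continue only if it accepts, say after $s$ steps. Put $m=\max(s,|\alpha|)$ and $\varphi=\varphi^B_m$, and compile $t_j$.
\item Perform $h$ independent rounds. In each round, draw seeds $\rho$ and $\rho'$, and ask whether $D^B_m(X_\varphi(\rho))$ and $D^B_m(Y_\varphi(\rho'))$ belong to $M(t_j)$. The round succeeds if the answers are yes and no, respectively.
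\item Accept if all rounds succeed.
\end{enumerate}
To answer a membership question, run $O(\log h)$ independent copies of the compiled machine in lockstep, and return the first answer given by more than half of them. With probability at least $1-1/(8h)$, this gives the correct answer within polynomial time. The polynomial need not be known.

The acceptor interleaves all processes, gives process $j$ a $2^{-j}$ fraction of the simulated steps, and accepts when some process does.

\medskip
\noindent\emph{Claim 1. A non-tautology is accepted with probability at most $1/4$.}

\smallskip
Suppose that process $j$ reaches Step~2 on a non-tautology. Then $\varphi$ is satisfiable. The predicate ``$D^B_m(Z)\in M(t_j)$'' is monotone in $Z$, since $M(t_j)$ is an ontology. By Lemma~\ref{lem:gadget}(4), a round succeeds with probability at most $1/4+2/(8h)\le1/2$. So process $j$ accepts with probability at most $2^{-j-2}$. Summing over $j$ proves the claim.

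\medskip
\noindent\emph{Claim 2. If $B$ decides TAUT, then each tautology $\alpha$ is accepted with probability at least $3/4$ in time polynomial in $|\alpha|+\mathrm{time}_B(\alpha)$.}

\smallskip
All the formulas $\varphi^B_m$ are unsatisfiable. By Lemma~\ref{lem:ontology}, their ontology is an LFP-definable co-CSP, so it equals $M(t)$ for some $t\in T$. Fix $j$ with $(B_j,t_j)=(B,t)$. By Lemmas~\ref{lem:gadget}(2) and~\ref{lem:ontology}(2), every round of process $j$ succeeds if its membership questions are answered correctly. All $2h$ answers are correct and arrive within polynomial time with probability at least $3/4$. Since $j$ is fixed, the total time is polynomial in $m$, which proves the claim.

\medskip
The two claims show that the algorithm is an optimal acceptor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonuniform}]
Let $\Phi_m$ be the set of 3-CNFs over $m$ variables with $2m$ clauses. It contains an unsatisfiable formula. Every 3-CNF can be padded into some $\Phi_m$ by adding unused variables and repeating clauses. All sequences with $\varphi_m\in\Phi_m$ have the same items and the same encodings $D_m$.

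For a string $t$, define a function $V_{m,t}$ on sets of items. Under the first hypothesis, put
\[
V_{m,t}(Z)=U_{|t|,n_m}(t,D_m(Z)).
\]
Under the second, let $V_{m,t}$ be the circuit over the complete family that $t$ describes, with gate indices written in unary; if $t$ is ill formed, let it be constantly $0$. In both cases $V_{m,t}$ is monotone for every $t$, and it can be evaluated in time polynomial in $m+|t|$ with polynomial advice.

Say that $t$ \emph{separates} $\varphi\in\Phi_m$ if $V_{m,t}$ is $1$ on every $X_\varphi(\rho)$ and $0$ on every $Y_\varphi(\rho)$.

\medskip
\noindent\emph{Claim. There is a polynomial $p$ such that every unsatisfiable $\varphi\in\Phi_m$ is separated by a string of length at most $p(m)$.}

\smallskip
Take any sequence of unsatisfiable formulas $\varphi_m\in\Phi_m$. By Lemmas~\ref{lem:gadget} and~\ref{lem:ontology}, $(F_{\varphi_m})_m$ is a monotone family and $O_{\vec\varphi}$ is a P/poly ontology. Either hypothesis therefore gives separating strings of polynomial length for this sequence. In particular, every unsatisfiable formula has a separating string. Now choose each $\varphi_m$ so that its shortest separating string is as long as possible among the unsatisfiable members of $\Phi_m$. The polynomial for this sequence proves the claim.

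\medskip
For some polynomial $q\ge1$, there are at most $2^{q(m)}$ pairs $(\varphi,t)$ with $\varphi\in\Phi_m$ and $|t|\le p(m)$. Draw $q(m)$ independent pairs of seeds. Say that $(\varphi,t)$ \emph{passes} if, for each drawn pair $(\rho,\rho')$,
\[
V_{m,t}(X_\varphi(\rho))=1\quad\text{and}\quad V_{m,t}(Y_\varphi(\rho'))=0 .
\]
By Lemma~\ref{lem:gadget}(4), the probability that some pair with satisfiable $\varphi$ passes is at most $2^{q(m)}4^{-q(m)}<1$. Fix seeds for which no such pair passes, and add them to the advice. Then $\varphi\in\Phi_m$ is unsatisfiable iff $(\varphi,t)$ passes for some $t$ of length at most $p(m)$. This places unsatisfiability in NP/poly.
\end{proof}

\begin{rem}
Both proofs use only that the classes defined by the language are closed under adding facts. So the theorems also apply to the more liberal languages of \citet{ZZYFJ20}, whose ontologies need only be closed under injective homomorphisms. The ontologies that such languages miss can still be taken closed under all homomorphisms.
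\end{rem}

\section{Proofs to the Rescue}

We now show that the conclusions of Theorems~\ref{thm:uniform} and~\ref{thm:nonuniform} are also sufficient.

\begin{thm}\label{thm:uniform-converse}
If TAUT has an optimal acceptor, then some BPP-compilable language defines every PTIME ontology over $\mathscr D$. If a p-optimal proof system exists, then there is a universal PTIME language over $\mathscr D$.
\end{thm}

The construction trusts an arbitrary polynomial-time machine up to the first size at which it violates closure. This adapts the logic of \citet{Gurevich88} and its evaluation by \citet{NRV05} and \citet{CF10}. Here, the databases accepted below that size must also be closed upwards.

\begin{proof}
The theories are the deterministic machines $N$ with an explicit polynomial clock. An \emph{$n$-violation} of $N$ is a pair $D,D'\in\DB_n$ such that $D\to D'$, $N$ accepts $D$, and $N$ rejects $D'$. Let $\nu$ be the least $n$ for which an $n$-violation exists, and let $\nu=\infty$ if there is none. Define
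\[
M(N)=\{D: D_0\to D\text{ for some $n<\nu$ and some $D_0\in\DB_n$ accepted by $N$}\}.
\]
This is an ontology. If $n<\nu$ and $D\in\DB_n$, then $D\in M(N)$ iff $N$ accepts $D$, since a disagreement would give a violation below $\nu$. In particular, if $N$ decides an ontology $O$, then $\nu=\infty$ and $M(N)=O$.

For fixed $N$, the Cook--Levin construction gives, in time polynomial in $n$, a formula $\alpha_{N,n}$ that is a tautology iff $n<\nu$. We pad it to length at least $n$. On input $D$, the compiled machine renames the constants so that $D\in\DB_n$ with $n$ as small as possible. It then interleaves two procedures and returns the first answer produced.
\begin{enumerate}
\item Run the optimal acceptor on $\alpha_{N,n}$. If it accepts, answer as $N$ does on $D$.
\item Search exhaustively for $\nu$. If it is found, list the finitely many databases $D_0$ in the definition of $M(N)$, and answer by testing each for $D_0\to D$.
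\end{enumerate}

Suppose that $\nu$ is finite. For fixed $N$, the second procedure gives the correct answer in polynomial time. The first can give a wrong answer only if $n\ge\nu$ and the acceptor errs, which has probability at most $1/3$.

Suppose that $\nu=\infty$. Then $\{\alpha_{N,n}:n\ge1\}$ is a set of tautologies that is decidable in polynomial time. So some deterministic algorithm decides TAUT and takes polynomial time on this set. By optimality, the first procedure gives the correct answer within polynomial time with probability at least $2/3$. Hence the language is BPP-compilable.

If a p-optimal proof system exists, the acceptor can be chosen deterministic. The compiled machine is then deterministic, always correct, and runs in polynomial time.
\end{proof}

\begin{thm}\label{thm:nonuniform-converse}
If coNP $\subseteq$ NP/poly, then some circuit language captures every P/poly ontology over $\mathscr D$, and there is a complete monotone family.
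\end{thm}

\begin{proof}
It is a coNP property of a circuit $C$ that the set it accepts is closed under homomorphisms within $\DB_n$. By hypothesis, this property has polynomial-size certificates that are checked by polynomial-size circuits. Let $U_{s,n}(t,D)$ read $t$ as a circuit $C$ together with a certificate. It returns $C(D)$ if the certificate is valid, and $0$ otherwise. This circuit language captures every P/poly ontology.

Monotonicity of a Boolean circuit is also a coNP property, so it has such certificates too. Define $g_s(y,z,x)$ for $y,z,x\in\{0,1\}^s$ by the first of the following cases that applies.
\begin{enumerate}
\item If $y(i)=z(i)=1$ for some $i$, the value is $1$.
\item If $y(i)=z(i)=0$ for some $i$, the value is $0$.
\item If $y$ encodes a circuit $C$ with at most $s$ inputs and a valid certificate of its monotonicity, the value is that of $C$ on the corresponding prefix of $x$.
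\item Otherwise, the value is $0$.
\end{enumerate}
In the last two cases $y$ and $z$ are complementary, so raising any bit of $y$ or $z$ leads to the first case. It follows that $g_s$ is monotone. It has polynomial-size circuits. Each member $f_m$ of a monotone family is obtained from a single gate $g_s$, with $s$ polynomial in $m$, by fixing some inputs to constants.
\end{proof}

Together with Lemma~\ref{lem:derand}, the four theorems give the equivalences announced in the introduction.

\begin{cor}
Let $\mathscr D$ contain a relation symbol of arity at least two.
\begin{enumerate}
\item Some circuit language captures all P/poly ontologies over $\mathscr D$ iff there is a complete monotone family iff coNP $\subseteq$ NP/poly.
\item Some BPP-compilable language defines all PTIME ontologies over $\mathscr D$ iff TAUT has an optimal acceptor.
\item If promise-BPP $=$ promise-P, then there is a universal PTIME language over $\mathscr D$ iff there is a p-optimal proof system.
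\end{enumerate}
\end{cor}

\section{Concluding Remarks}

For a fixed query, the obstacle to a universal tractable language comes from proof complexity. A theory whose closure under homomorphisms is guaranteed by its syntax can serve as a certificate of unsatisfiability. A language that expresses all tractable ontologies therefore yields an optimal randomized way to accept tautologies. The argument applies to every candidate at once, whatever algebraic or optimization operators it adds to Datalog.

The nonuniform and randomized equivalences are unconditional. The deterministic one uses promise-BPP $=$ promise-P, and only to remove the sampling in the proof of Theorem~\ref{thm:uniform}. We do not know whether a universal PTIME language yields a p-optimal proof system without this hypothesis.

\end{document}
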